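# Personalizing Path-Specific Effects With Additive Covariates: Identification And Sharp Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A path-specific effect may be identified on average while responses to policies that tailor it to covariates are not. Completeness theorems show that this loss is unavoidable when structural equations are unrestricted. They leave open which restrictions remove it.

We show that the loss disappears, in every graph, for baseline covariates that are sums of unknown functions of independent exogenous variables. We assume positivity, a moment generating function for the covariates, and finite state spaces for the other observed variables. No other structural equation is restricted.

We then establish the limits of this improvement in a four-variable mediation graph with binary treatment, mediator and outcome. Suppose the covariate is a known smooth function, with positive partial derivatives, of at least three bounded independent inputs. The minimax regret with unlimited data is zero if this function is additive after monotone rescaling. Otherwise it is exactly 1/4, which can be attained without any data on treated units. For two discrete inputs combined by a known Latin square, generic identification holds exactly when the square is a relabeled group table. Finally, with additive Gaussian covariates of fixed dimension, in a trial of size $n$ with mediator overlap, the minimax regret against linear rules has order $1/\sqrt{\log n}$.

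## Introduction

A treatment can affect an outcome through several mechanisms, and a decision maker may care about only one of them. For instance, we may want to choose a drug for each patient according to its chemical effect, with adherence held at its level under a reference drug. Shpitser and Sarkar (2017) formalized such rules as *path-specific policies*, gave a graphical criterion for identifying their responses, and proposed learning them by classification.

They also found that personalization has a cost. A policy that reads a covariate can join two otherwise separate districts of the graph, and this can destroy identification. Later work established completeness for unrestricted policies (Shpitser and Sherman 2018), conditional path-specific effects (Malinsky, Shpitser, and Richardson 2019), and nested counterfactuals (Correa, Lee, and Bareinboim 2021). These results concern unrestricted structural equations. The estimators of Nabi, Kanki, and Shpitser (2018) likewise apply where the graphical criterion holds.

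Shpitser and Sarkar remark that completeness may fail in a restricted causal model. We show that a restriction on the baseline covariates alone can remove the whole cost of reading them (Theorem 1). Within two natural families of mechanisms, we determine exactly which ones restore identification in their example (Theorems 2 and 3). We also find the statistical price in the Gaussian case (Theorem 4).

### Why Restrict The Covariates?

Biomarkers and test scores are often modeled as sums of contributions from independent latent factors. Such a measurement model can be plausible even when little is known about adherence or the outcome.

Conditioning on a sum generally makes its terms dependent. However, weighting the population by the exponential of the sum keeps them independent. Any formula for an average effect therefore remains valid in every such weighted population, and these averages together determine the personalized effect.

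The closest earlier idea we know is that conditioning on one stratum of a collider preserves independence when the causes act multiplicatively on that stratum (Shahar and Shahar 2017). Factoring transforms of sums of latent variables is also classical (Kotlarski 1967; Mao, Kschischang, and Frey 2004). Here these facts are combined with arbitrary identifying functionals, and all strata are recovered without identifying the latent factors.

## Preliminaries

### Causal Models Of An ADMG

Let $\mathcal G$ be an acyclic directed mixed graph (ADMG) on observed variables $\mathbf V$. An element of its causal model consists of finitely many independent exogenous variables $U_j$ and a measurable structural equation for each vertex. Each equation uses the vertex's parents and some of the $U_j$. Two vertices may share an exogenous variable only if a bidirected edge joins them.

We fix disjoint sets of treatments $\mathbf A$, outcomes $\mathbf Y$, and *baseline covariates* $\mathbf W$. The covariates are real-valued and have no observed parents. All other observed variables have finite state spaces.

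Throughout, we assume *positivity*: the observed law $p$ has a strictly positive density with respect to a product of σ-finite measures, with counting measure for each variable outside $\mathbf W$. The set of all such elements is the *unrestricted model*. A quantity is identified in a model if any two elements with the same observed law agree on it.

### Responses To Path-Specific Policies

Fix a set $\alpha$ of edges out of $\mathbf A$. A path-specific policy $\mathbf f$ gives two rules for each treatment $A$. One supplies its value along edges in $\alpha$, and the other along its remaining outgoing edges. Rules read non-treatment variables that precede $A$ in a fixed topological order. Recursive substitution defines the response $\mathbf Y(\mathbf f)$.

To state the known criterion, delete the edges into treatments and draw edges into each treatment from the variables its rules read. Let $\mathbf Y^*$ be the ancestors of $\mathbf Y$ in this graph, excluding $\mathbf A$. By Theorem 2 of Shpitser and Sarkar (2017), $p(\mathbf Y(\mathbf f))$ is identified if both of the following hold:

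1. $p(\mathbf Y^*(\mathbf a))$ is identified.
2. For each treatment and each district (bidirected component) of $\mathcal G_{\mathbf Y^*}$, the edges from that treatment into that district lie all inside or all outside $\alpha$.

We call this the *district criterion*. It also applies to continuous baseline covariates. The kernel of a vertex set is then the density of its covariates, times the conditional probability of the responses of its other vertices given those covariates. The usual factorization and marginalization identities hold almost everywhere.

### A Running Example

Let $\mathcal G_0$ be the graph in Figure 1(c) of Shpitser and Sarkar (2017):

$$
W\to A\to M\to Y,\qquad A\to Y,\qquad M\leftrightarrow W\leftrightarrow Y .
$$

Here $A,M,Y$ are binary. We allow $W$ to be a vector whose coordinates share exogenous variables. Put

$$
\mu_a(w)=\mathbb E[Y(a,M(0))\mid W=w].
$$

A rule $f(w)\in[0,1]$ gives the probability of assigning treatment 1 along $A\to Y$, while $A\to M$ is held at 0. Its value is

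$$
J(f)=\mathbb E[f(W)\mu_1(W)+(1-f(W))\mu_0(W)],
$$

and its regret is $\sup_gJ(g)-J(f)$.

Constant rules have identified values. Indeed, $M(\cdot)$ is independent of $Y(\cdot,\cdot)$, and $A$ is independent of both given $W$. Hence

$$
\mathbb E[Y(a,M(0))]=\sum_m \mathbb E[p(m\mid 0,W)]\,
\frac{\mathbb E[p(m,Y=1\mid a,W)]}{\mathbb E[p(m\mid a,W)]}. \tag{1}
$$

For rules that read $W$, the district $\{M,W,Y\}$ violates the criterion.

## Identification With Additive Covariates

The *additive model* consists of the elements in which

$$
\mathbf W=\sum_j h_j(U_j)
$$

and $\mathbb E e^{t\cdot\mathbf W}<\infty$ for all $t$ near zero. The functions $h_j$, their number, and the laws of the $U_j$ are unknown.

Given a policy $\mathbf f$, let $\mathbf f^{\mathbf w}$ be the policy obtained by freezing the argument $\mathbf W$ of every rule at $\mathbf w$. This changes the rules and does not intervene on $\mathbf W$. Define the tilted observed law

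$$
p_t(d\mathbf v)=\frac{e^{t\cdot\mathbf w}}{\mathbb E e^{t\cdot\mathbf W}}\,p(d\mathbf v).
$$

**Theorem 1.** *In any ADMG, suppose $p(\mathbf Y(\mathbf f^{\mathbf w}))$ is identified in the unrestricted model for every $\mathbf w$. Then the joint law of $(\mathbf Y(\mathbf f),\mathbf W)$ is identified in the additive model. Moreover, if $\mathbf g$ is a frozen policy and the functional $\Psi$ identifies $P(\mathbf Y(\mathbf g)=\mathbf y)$ in the unrestricted model, then for $t$ near zero,*

$$
\mathbb E\big[e^{t\cdot\mathbf W}\,\mathbb I(\mathbf Y(\mathbf g)=\mathbf y)\big]
=\mathbb E[e^{t\cdot\mathbf W}]\,\Psi(p_t). \tag{2}
$$

Thus it suffices to check the district criterion *without drawing any policy edges out of $\mathbf W$*. There may be any number of treatment stages, and rules may also read intermediate variables.

For example, in $\mathcal G_0$ define

$$
L_{am}(t)=\mathbb E[e^{t\cdot W}p(m\mid a,W)],\qquad
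L^Y_{am}(t)=\mathbb E[e^{t\cdot W}p(m,Y=1\mid a,W)].
$$

Combining (1) and (2) gives a mediation formula for Laplace transforms:

$$
\mathbb E[e^{t\cdot W}\mu_a(W)]=\sum_m L_{0m}(t)\,\frac{L^Y_{am}(t)}{L_{am}(t)}. \tag{3}
$$

This identifies $\mu_0$, $\mu_1$, and the optimal rule. Theorem 1 also applies to total effects. For instance, it identifies $p(Y(a)\mid W)$ in the M-bias graph $A\leftrightarrow W\leftrightarrow Y$, $A\to Y$.

The following construction is used for our lower bounds. All proofs are in the Appendix.

**Lemma 1.** *Fix a mechanism for $W$. Let $S,T\in[-1,1]$ be functions of disjoint sets of its exogenous inputs, with $|\mathbb E[S\mid W]|<1$ and $|\mathbb E[T\mid W]|<1$ almost surely. There are elements $P_+,P_-$ for $\mathcal G_0$ with this mechanism, in which $A$ is randomized by a fair coin, $P(M(1)=1)=1/2$, and*

$$
J_\pm(f)=\tfrac12\pm\tfrac12\mathbb E[STf(W)].
$$

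*Their observed laws are at total variation distance $\tfrac12\mathbb E|\mathbb E[S\mid W]|$. If the edge $W\to M$ is added, $S$ may also depend on $W$.*

The hypothesis on frozen policies in Theorem 1 cannot be dropped. Add $W\to M$ to $\mathcal G_0$, and let $W=U_1+U_2$ with standard normal inputs. Take $S=\operatorname{sign}(2U_1-W)$ and $T=-\operatorname{sign}(U_2)$. Then $\mathbb E[S\mid W]=0$ and $\mathbb E[ST]=1/2$, so even the value of the constant rule $f=1$ is not identified.

## On Completeness

Theorem 1 shows that completeness of the district criterion does not extend to the additive model. We now ask whether other knowledge of the covariate mechanism would do as well.

### Three Or More Hidden Causes

Fix a known function $F:\mathbb R^k\to\mathbb R$. The *$F$-model* consists of the elements with a scalar covariate

$$
W=F(X_1,\dots,X_k),\qquad X_j=h_j(U_j),
$$

where the $h_j$ are unknown bounded functions of distinct exogenous variables. Call $F$ *separable* if

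$$
F(x)=\psi\Big(\sum_j\psi_j(x_j)\Big)
$$

for continuous, strictly increasing $\psi,\psi_1,\dots,\psi_k$.

For a model $\mathcal M$ of $\mathcal G_0$, define the minimax regret with unlimited data as

$$
\rho(\mathcal M)=\sup_p\ \inf_f\ \sup_{P\in\mathcal M\text{ with observed law }p}
\Big\{\sup_gJ_P(g)-J_P(f)\Big\}.
$$

**Theorem 2.** *Let $k\ge3$, and let $F$ be twice continuously differentiable with strictly positive first partial derivatives.*

1. *If $F$ is separable, the identification conclusion of Theorem 1 holds for the $F$-model of every ADMG. For $\mathcal G_0$, this model has $\rho=0$.*
2. *If $F$ is not separable, the $F$-model of $\mathcal G_0$ has $\rho=1/4$. The unrestricted model also has $\rho=1/4$. In both, the bound is attained by a rule that uses no data on treated units.*

There are no intermediate values. For example, the second case applies to

$$
F(x)=x_1+x_2+x_3+\delta\sin x_1\sin x_3
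$$

for every $0<\delta<1$. However small the interaction, knowing this mechanism exactly does not reduce the worst-case regret.

### Two Discrete Hidden Causes

Now let $W=X_1\circ X_2$ in $\mathcal G_0$. The source of $X_1$ is shared with $M$, and the source of $X_2$ is shared with $Y$. The known operation $\circ$ is a Latin square on a finite set, meaning that it is bijective in each argument. Define vectors

$$
x_{am}(u)=P(X_1=u,M(a)=m),\quad r(v)=P(X_2=v),\quad y_{am}(v)=P(X_2=v,Y(a,m)=1).
$$

Let $\Theta$ be the set of these parameters for which $x_{am}>0$, $0<y_{am}<r$, and both $r$ and $x_{00}+x_{01}=x_{10}+x_{11}$ are probability vectors. Every point of $\Theta$ is realized by taking $U_j=X_j$ and adding private errors for $A,M,Y$. Below, "almost every" refers to Lebesgue measure on the affine hull of $\Theta$.

**Theorem 3.** *If relabeling rows, columns and symbols turns $\circ$ into a group table, then at almost every parameter the observed law determines $J(f)$ for all $f$. Otherwise, at almost every parameter there is another parameter with the same observed law and a different $J(f)$ for some $f$.*

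The group need not be commutative. The proof turns a single failure of the associative law into a failure of identification almost everywhere.

## Finding Optimal Path-Specific Effect Policies

The simulation study of Shpitser and Sarkar (2017) uses Gaussian baseline covariates and includes linear classifiers. We consider these two choices in $\mathcal G_0$, where identification now rests on Theorem 1.

Let $\mathcal P_d$ consist of the additive elements in which $W\sim N(0,I_d)$, $A$ is randomized by a fair coin, and $P(M=m\mid A=1)\ge1/4$ for both $m$. Let $\mathcal L$ be the class of linear rules $\mathbb I(v\cdot w>c)$, with $|v|=1$ and $c\in[-\infty,\infty]$. For $n$ independent observations, put

$$
\mathcal R_n=\inf_{\hat f}\sup_{P\in\mathcal P_d}\mathbb E_P\Big[\sup_{f\in\mathcal L}J_P(f)-J_P(\hat f)\Big].
$$

The learned rule $\hat f$ need not be linear.

**Theorem 4.** *For each fixed $d\ge1$ there are constants $c_0,C_d>0$ such that, for all sufficiently large $n$,*

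$$
\frac{c_0}{\sqrt{\log n}}\le\mathcal R_n\le\frac{C_d}{\sqrt{\log n}}.
$$

Regret $\varepsilon$ therefore takes $\exp(\Theta(\varepsilon^{-2}))$ observations. In the same trial, $O(\varepsilon^{-2})$ observations suffice for the best linear *total-effect* rule (Kitagawa and Tetenov 2018). By (1), they also suffice for the best constant path-specific rule. The exponential cost arises from combining personalization with a pathway restriction.

Logarithmic rates are familiar from Gaussian deconvolution (Carroll and Hall 1988; Fan 1991), and our lower bound adapts the oscillating perturbations used there.

## Conclusion

Under our positivity and moment assumptions, policies can read additive baseline covariates at no cost in identification. Among known smooth mechanisms with positive partial derivatives and at least three inputs, only rescaled sums allow this in $\mathcal G_0$. All others leave the worst-case regret at its unrestricted value. Even for Gaussian sums, learning a good linear rule can require exponentially many observations.

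We have not classified mechanisms with two real inputs or treated additive covariates measured after treatment. We also do not claim that the sufficient condition in Theorem 1 is necessary in every graph.

## Appendix

### Proofs

**Proof of Theorem 1.** Fix an additive element and a vector $t$ with $\mathbb E e^{t\cdot\mathbf W}<\infty$. Independence gives

$$
\frac{e^{t\cdot\mathbf W}}{\mathbb E e^{t\cdot\mathbf W}}
=\prod_j\frac{e^{t\cdot h_j(U_j)}}{\mathbb E e^{t\cdot h_j(U_j)}},
$$

and every denominator is positive and finite. Reweight the law of the exogenous variables by this expression, keeping all structural equations. The exogenous variables remain independent, and the observed law becomes $p_t$, which is positive. So the result is an element of the unrestricted model of the same graph.

Its response probability is therefore $\Psi(p_t)$. The response $\mathbf Y(\mathbf g)$ is the same function of the exogenous variables as before, which gives (2).

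The left side of (2) is the Laplace transform of the finite measure $P(\mathbf W\in\cdot\,,\mathbf Y(\mathbf g)=\mathbf y)$. A Laplace transform that is finite near zero determines its measure, so this measure is identified.

There are finitely many frozen policies, since their inputs and outputs have finite state spaces. Put $B_{\mathbf g}=\{\mathbf w:\mathbf f^{\mathbf w}=\mathbf g\}$. No policy changes $\mathbf W$. Induction along the topological order therefore shows that $\mathbf Y(\mathbf f)=\mathbf Y(\mathbf g)$ on $\{\mathbf W\in B_{\mathbf g}\}$. For every Borel set $B$,

$$
P(\mathbf W\in B,\mathbf Y(\mathbf f)=\mathbf y)
=\sum_{\mathbf g}P(\mathbf W\in B\cap B_{\mathbf g},\mathbf Y(\mathbf g)=\mathbf y),
$$

and each term is identified. ∎

**Proof of Lemma 1.** Let $\mathbf U$ be the inputs of $W$. Using independent private errors for $M$ and $Y$, set

$$
\begin{aligned}
P_\pm(M(0)=1\mid\mathbf U)&=\tfrac12(1\pm S),& P_\pm(M(1)=1\mid\mathbf U)&=\tfrac12,\\
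P_\pm(Y(0,m)=1\mid\mathbf U)&=\tfrac12,& P_\pm(Y(1,m)=1\mid\mathbf U)&=\tfrac12(1+(2m-1)T).
\end{aligned}
$$

The equations for $M$ and $Y$ share no exogenous variable. If $S$ depends on $W$, the equation for $M$ reads it through the added edge. We have $\mathbb E_\pm[Y(1,M(0))\mid\mathbf U]=\tfrac12(1\pm ST)$, which gives $J_\pm$.

The observed laws are

$$
\begin{aligned}
p_\pm(A=0,m,y\mid W)&=\tfrac18\big(1\pm(2m-1)\mathbb E[S\mid W]\big),\\
p_\pm(A=1,m,y\mid W)&=\tfrac18\big(1+(2m-1)(2y-1)\mathbb E[T\mid W]\big).
\end{aligned}
$$

They are positive and have the stated distance. ∎

**Proof of Theorem 2.** If $F$ is separable, then $\psi^{-1}(W)$ is a known one-to-one transformation of $W$ that is bounded and additive. Theorem 1 gives part 1.

For the upper bound in part 2, use Manski's (2007) rule $f=1-\mu_0$, where $\mu_0(w)=\mathbb E[Y\mid A=0,W=w]$. Its conditional regret is $\mu_0(\mu_1-\mu_0)$ when $\mu_1\ge\mu_0$, and $(1-\mu_0)(\mu_0-\mu_1)$ otherwise. Both are at most $\mu_0(1-\mu_0)\le1/4$.

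It remains to prove the lower bound for nonseparable $F$. It then also holds for the larger, unrestricted model. Subscripts on $F$ denote partial derivatives.

*Step 1: A local interaction.* We claim that $\partial_l\log(F_i/F_j)\ne0$ somewhere, for some distinct $i,j,l$. This is the classical separability criterion (Leontief 1947; Goldman and Uzawa 1964), and we include its proof.

Suppose not. Then $\lambda_{ij}=\log(F_i/F_j)$ depends only on $x_i,x_j$. From $\lambda_{ij}=\lambda_{il}+\lambda_{lj}$ we get $\partial_i\lambda_{ij}=\partial_i\lambda_{il}$. This derivative therefore depends only on $x_i$ and is the same for every $j\ne i$. Call it $a_i'(x_i)$, and set $a_i(0)=\log F_i(0)$. Comparing gradients and values at zero gives $\lambda_{ij}=a_i(x_i)-a_j(x_j)$.

The coordinates $z_i=\int_0^{x_i}e^{a_i(t)}dt$ range over an open box. In these coordinates, all partial derivatives of $F$ are equal and positive. So $F$ is a continuous, strictly increasing function of $\sum_i z_i$, a contradiction.

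After translating and permuting coordinates, we may assume $F_1F_{23}-F_2F_{13}\ne0$ at the origin. Set $X_j=0$ for $j>3$, and drop these arguments.

*Step 2: The hidden variables.* For $x\in\mathbb R^2$ define

$$
\Phi(x,\epsilon)=\Big(F(x,0),\ \int_0^1F_3(x,t\epsilon)\,dt\Big).
$$

This map is $C^1$. By Step 1, its derivative $H$ in $x$ at the origin is invertible.

Let $X_1=U_1$ and $X_2=U_2$ be independent and uniform on $[-\ell,\ell]$. Let $U_3$ be an independent fair sign, and put $X_3=\epsilon\,\mathbb I(U_3=1)$ with $\epsilon>0$. Writing $(Z,B)=\Phi(X_1,X_2,\epsilon)$, we have

$$
W=Z+\epsilon B\,\mathbb I(U_3=1).
$$

As $\ell\to0$ and $\epsilon/\ell\to0$, the map $x\mapsto H^{-1}(\Phi(\ell x,\epsilon)-\Phi(0,0))/\ell$ tends to the identity in $C^1([-1,1]^2)$. It is thus eventually injective, its Jacobian tends uniformly to one, and its image eventually covers any fixed smaller concentric square. So $(Z,B)$ has nearly constant density on nearly all of the parallelogram $\Phi(0,0)+H[-\ell,\ell]^2$.

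Fix $0<\gamma<1/10$, and fill nearly all of a slightly smaller parallelogram with thin vertical rectangles. Since $F_3(0)>0$, we obtain an $\ell$ and a finite union $\mathcal Q$ of rectangles

$$
I\times[\bar b(1-\eta),\bar b(1+\eta)],\qquad \bar b>0,\quad0<\eta\le\gamma,
$$

whose intervals $I$ are disjoint. The set $\mathcal Q$ does not depend on $\epsilon$. For all small $\epsilon$, the law of $(Z,B)$ is at least $(1-\gamma)$ times the uniform law on $\mathcal Q$. Let $\pi\in[0,1]$ be the density of this scaled uniform measure with respect to the law of $(Z,B)$.

*Step 3: A perturbation invisible given $W$.* On each rectangle use coordinates $\theta=z/(\epsilon\bar b)$ and $u=b/\bar b-1$. The move $z\mapsto z+\epsilon b$ becomes $\theta\mapsto\theta+1+u$. The range of $\theta$ is an interval whose length $N$ tends to infinity as $\epsilon\to0$.

Let $\Lambda$ be the 2-periodic function equal to $|\theta|-1/2$ on $[-1,1]$. It is 1-Lipschitz, and $\Lambda(\theta+1)=-\Lambda(\theta)$. Choose an $N^{-1/2}$-Lipschitz cutoff $\chi:\mathbb R\to[0,1]$ that vanishes outside the interval and within distance 2 of its ends. Require $\chi=1$ at points of the interval farther than $2+\sqrt N$ from the ends. Put $q=\chi\Lambda$, and define

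$$
s(\theta,u)=\frac{q(\theta)+q(\theta-1+u)}u\quad\text{for }\gamma\eta\le|u|\le\eta,
$$

with $s=0$ for other $u$. This function is supported in the rectangle. Its numerator equals

$$
\chi(\theta)\big(\Lambda(\theta)-\Lambda(\theta+u)\big)
+\big(\chi(\theta-1+u)-\chi(\theta)\big)\Lambda(\theta-1+u).
$$

Hence $|s|\le1+1/(\gamma\eta\sqrt N)\le1+\gamma$ for small $\epsilon$. Moreover, for $\gamma\eta\le|u|\le\eta$,

$$
s(\theta,u)+s(\theta-1-u,u)
=\frac{q(\theta)+q(\theta-1+u)+q(\theta-1-u)+q(\theta-2)}u .
$$

This is odd in $u$, so its integral over $u$ vanishes.

Regard $s$ as one function of $(z,b)$ on $\mathcal Q$, and set $S=\pi(Z,B)s(Z,B)/(1+\gamma)$. Then $S$ is a function of $U_1,U_2$, and $|S|\le1$. Write $\mathbb E_{\mathcal Q}$ for the uniform average over $\mathcal Q$. For every bounded measurable $g$,

$$
\mathbb E[Sg(W)]=\frac{1-\gamma}{1+\gamma}\,
\mathbb E_{\mathcal Q}\Big[s(z,b)\,\frac{g(z)+g(z+\epsilon b)}2\Big]=0.
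$$

The last equality follows on each rectangle by shifting $\theta$ in the second term and using the vanishing integral above. Thus $\mathbb E[S\mid W]=0$.

*Step 4: The effect of the perturbation.* Define $\sigma(z)=\Lambda'(\theta)\in\{-1,1\}$ on each interval $I$, and put $\sigma=1$ wherever this is undefined. Then

$$
\mathbb E[SU_3\sigma(W)]=\frac{1-\gamma}{1+\gamma}\,
\mathbb E_{\mathcal Q}\Big[s(z,b)\,\frac{\sigma(z+\epsilon b)-\sigma(z)}2\Big].
$$

Suppose $|u|\ge\gamma\eta$, and $\theta$ is farther than $\eta$ from every integer and farther than $4+\sqrt N$ from the ends of its interval. Then $s=-\Lambda'(\theta)$ and $\sigma(z+\epsilon b)=-\Lambda'(\theta)$, so the integrand equals one.

The remaining points form a fraction at most $\gamma+2\eta+o(1)\le4\gamma$ of each rectangle. On them the integrand has absolute value at most 2. Therefore $\mathbb E[SU_3\sigma(W)]\ge1-O(\gamma)$.

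Apply Lemma 1 with $T=(1-\gamma)U_3$. The two elements belong to the $F$-model and have the same observed law. For every rule, their regrets sum to

$$
\tfrac12\mathbb E\big|\mathbb E[ST\mid W]\big|\ge\tfrac12\mathbb E[ST\sigma(W)]\ge\tfrac12-O(\gamma).
$$

One of the two regrets is at least $1/4-O(\gamma)$. Letting $\gamma\to0$ completes the proof. ∎

**Proof of Theorem 3.** Let $\delta_u$ be the unit vector at $u$, and extend $\delta_u*\delta_v=\delta_{u\circ v}$ bilinearly. Knowing the observed law is equivalent to knowing $p(a\mid w)$ and the vectors

$$
x_{am}*r,\qquad x_{am}*y_{am}. \tag{4}
$$

The vector with entries $P(W=w)\mu_a(w)$ is $\sum_mx_{0m}*y_{am}$. For $a=0$ it is observed. So all policy values are determined exactly when $\sum_mx_{0m}*y_{1m}$ is determined.

Every Latin square can be relabeled to have a two-sided identity $e$. Do so, choosing a group table if possible. Left multiplication by each $x_{am}$ and right multiplication by $r$ are nonsingular at almost every parameter. Indeed, their determinants are polynomials on the affine hull of $\Theta$, and are nonzero at $x_{am}=\delta_e/2$, $r=\delta_e$.

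Suppose $\circ$ is a group. Then $*$ is associative, and $x_{1m}*r$ is invertible at almost every parameter. In a finite-dimensional associative algebra, both factors of an invertible product are invertible. So every element with the same vectors (4) satisfies

$$
x_{0m}*y_{1m}=(x_{0m}*r)*(x_{1m}*r)^{-1}*(x_{1m}*y_{1m}).
$$

This proves the first claim.

Now suppose $\circ$ is not a group. For a vector $r'$ whose entries sum to one, solve the linear systems

$$
x'_{am}*r'=x_{am}*r,\qquad x'_{am}*y'_{am}=x_{am}*y_{am}.
$$

At almost every parameter, the solutions are unique and continuous for $r'$ near $r$. Summing the first system over $m$ shows that $\sum_mx'_{am}$ does not depend on $a$ and has total mass one. Thus, for $r'$ near $r$, the primed parameter lies in $\Theta$ and gives the same vectors (4).

The difference $\Delta=\sum_m(x'_{0m}*y'_{1m}-x_{0m}*y_{1m})$ is a rational function of the parameter and $r'$. It is defined whenever right multiplication by $r'$ and left multiplication by $x'_{10},x'_{11}$ are nonsingular.

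Choose $b,c,d$ with $(b\circ c)\circ d\ne b\circ(c\circ d)$. Evaluate $\Delta$ at $r'=\delta_c$ and the following point of the affine hull:

$$
r=\delta_e,\quad x_{10}=x_{11}=\tfrac12\delta_c,\quad
x_{00}=\delta_{b\circ c},\quad x_{01}=\delta_c-\delta_{b\circ c},\quad y_{10}=\delta_d,
$$

with all other $y_{am}$ zero. There $x'_{1m}=\delta_e/2$, $x'_{00}=\delta_b$, $y'_{10}=\delta_{c\circ d}$, and $y'_{11}=0$. Hence

$$
\Delta=\delta_{b\circ(c\circ d)}-\delta_{(b\circ c)\circ d}\ne0.
$$

So $\Delta$ is not the zero rational function. At almost every parameter it is then a nonzero rational function of $r'$, and cannot vanish throughout a neighborhood of $r$. This proves the second claim. ∎

**Proof of Theorem 4.** Let $\varphi$ be the standard normal density.

*Lower bound.* Let $W=U_1+U_2$ with independent $U_j\sim N(0,I_d/2)$, and let $\xi_j$ be the first coordinate of $U_j$. Then $Z=\xi_1+\xi_2$ is the first coordinate of $W$, and $D=\xi_1-\xi_2$ is standard normal and independent of $W$.

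Apply Lemma 1 with $\lambda=2\sqrt{\log n}$ and

$$
S=\sin(2\lambda\xi_1)=\sin(\lambda Z+\lambda D),\qquad
T=\cos(2\lambda\xi_2)=\cos(\lambda Z-\lambda D).
$$

Direct calculation gives

$$
\mathbb E[S\mid W]=n^{-2}\sin\lambda Z,\quad
\mathbb E[T\mid W]=n^{-2}\cos\lambda Z,\quad
\mathbb E[ST\mid W]=\tfrac12\sin2\lambda Z.
$$

Both elements lie in $\mathcal P_d$, and the laws of their samples are within total variation $1/n$. Under $P_\pm$, the linear rule $\mathbb I(\pm Z>0)$ has value $1/2+\gamma_n$, where

$$
\gamma_n=\frac14\int_0^\infty\sin(2\lambda z)\varphi(z)\,dz=\frac{\varphi(0)+o(1)}{8\lambda}.
$$

The last equality uses integration by parts and the Riemann–Lebesgue lemma.

Since $J_++J_-=1$, every learner satisfies $\mathbb E_+J_+(\hat f)+\mathbb E_-J_-(\hat f)\le1+1/n$. Hence $\mathcal R_n\ge\gamma_n-1/(2n)$.

*Upper bound.* We use the following consequence of the two-constants theorem (Ransford 1995, Section 4.3), applied to a slit disk. There is an absolute $\omega\in(0,1)$ with this property. If an entire function is bounded by $K$ on $|z|\le2R$ and by $k\le K$ on $[-R,R]$, then it is bounded by $k^\omega K^{1-\omega}$ on $|z|\le R$.

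Set $\kappa=\min\{1/(16d),\omega/32\}$ and $R=\sqrt{\kappa\log n}$. Below, $n$ is large and constants $C$ depend only on $d$.

Each of the eight transforms $L_{am},L^Y_{am}$ has the form $L(t)=2\mathbb E[e^{t\cdot W}\mathbb I_E]$ for an observed event $E$. Let $\hat L$ be its empirical version. Expand the exponential in monomials. The bound $\mathbb E Z^{2j}\le2^jj!$ and Cauchy–Schwarz give

$$
\mathbb E\sup_{|t|\le R}|\hat L(t)-L(t)|
\le\frac2{\sqrt n}\Big(\sum_{j\ge0}\frac{(\sqrt2R)^j}{\sqrt{j!}}\Big)^d
\le\frac2{\sqrt n}\big(\sqrt2e^{2R^2}\big)^d\le Cn^{-3/8}.
$$

So with probability at least $1-Cn^{-1/8}$, all eight errors are at most $n^{-1/4}$ on the ball $|t|\le R$.

Fix a sequence in $\mathcal P_d$ whose transforms are dense, in the supremum norm on this ball, among those of $\mathcal P_d$. The learner selects the first member $P'$ whose transforms are within $2n^{-1/4}$ of the empirical ones. It outputs a linear rule within $1/n$ of the best linear value under $P'$. If there is no such member, it outputs $f=0$. On the event above, $P'$ exists and its transforms are within $3n^{-1/4}$ of those of the true element $P$.

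In both elements, for $|t|\le R$,

$$
0\le L^Y_{am}\le L_{am}\le e^{R^2/2},\qquad
L_{1m}(t)\ge\frac{P(M(1)=m)^2}{\mathbb E e^{-t\cdot W}}\ge\frac{e^{-R^2/2}}{16}.
$$

Write $\tau=\mu_1-\mu_0$ under $P$, and $\tau'$ for the same contrast under $P'$. For a unit vector $v$, define the entire function

$$
G(z)=\mathbb E[e^{zv\cdot W}(\tau-\tau')(W)].
$$

Formula (3) and the preceding bounds give $|G|\le Ce^{R^2}n^{-1/4}\le n^{-1/8}$ on $[-R,R]$. Also $|G|\le2e^{2R^2}$ on $|z|\le2R$. The two-constants bound yields

$$
|G(i\xi)|\le2n^{-\omega/16}\qquad\text{for real }|\xi|\le R. \tag{5}
$$

We finish with Esseen's smoothing argument. The function $G(i\xi)$ is the Fourier transform of

$$
g(x)=\varphi(x)\,\mathbb E[(\tau-\tau')(W)\mid v\cdot W=x],
$$

and $|g|\le2\varphi\le1$. Let $K_1$ be the probability density proportional to $(\sin(x/4)/x)^4$. It has a finite first absolute moment, and its Fourier transform is supported in $[-1,1]$. Put $K_R(x)=RK_1(Rx)$. Fourier inversion and (5) bound the convolution of $g$ with $K_R$ by $Rn^{-\omega/16}$.

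Shifting an interval by $s$ changes the integral of $g$ over it by at most $2|s|$. Convolving $g$ with $K_R$ therefore changes that integral by at most $C/R$. Finally, $\int_{|x|>R}|g|\le2/R$. Together these bounds give, uniformly in $v$ and $c$,

$$
\Big|\int_c^\infty g(x)\,dx\Big|\le\frac CR+2R^2n^{-\omega/16}\le\frac{C'}R.
$$

The integral is the difference between $P$ and $P'$ in the gain $J(f)-J(0)$ of the rule $f=\mathbb I(v\cdot w>c)$. So on the event above, the learner's regret against $\mathcal L$ is at most $2C'/R+1/n$. Off that event it is at most one. Taking expectations proves the upper bound. ∎
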